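# The Continuum-Armed Bandit Problem with Finitely Many Cost Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleinberg's $n^{2/3}$ lower bound for the Lipschitz continuum-armed bandit problem draws its cost functions from a continuous family. We ask how many different cost functions such a bound needs. Suppose that each trial uses one of $k$ Lipschitz functions on $[0,1]^d$, and that the algorithm knows neither the functions nor which one was used. For i.i.d. costs we determine the minimax regret for every $d$ and every $k\ge2$, up to a factor $n^{o(1)}$. On the interval the regret is about $\sqrt{kn}$ for $k\le n^{1/7}$. It then passes through three more phases, in one of which it stops growing with $k$, and it reaches $n^{2/3}$ only at $k\approx n^{2/3}$. The $\sqrt{kn}$ rate also holds against an adversary, up to a factor $\sqrt{\log n}$.

## 1 Introduction

In the continuum-armed bandit problem [1], an algorithm picks a point of $[0,1]^d$ in each of $n$ trials and observes the value of that trial's cost function there. For Lipschitz costs, Kleinberg [7] showed that the optimal regret exponent on the interval is $2/3$. In dimension $d$ it is $(d+1)/(d+2)$ [4, 8].

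The hard cost functions in [7] are $x\mapsto z^{f(x)}$, with $z$ uniform in $(0,1)$. The use of continuously distributed costs is presented there as a technical departure from the finite-armed lower bound [2]. That lower bound can be realized with only three cost vectors: all zeros, all ones, and the vector that vanishes only at the best arm. The third has no Lipschitz analogue, since a Lipschitz function cannot fall from 1 to 0 within a short interval. Is a large family of cost functions necessary, then? The question arises whenever the randomness in the costs comes from a finite population of customers, workloads or scenarios whose identities are hidden.

We show that with $k$ unknown cost functions, drawn i.i.d., the minimax regret is $\Phi(n,k)\,n^{o(1)}$. For $d\le2$,

$$\Phi=\min\Big\{k^{\frac d2}n^{\frac12},\ \ \max\big(n^{\frac{d+3}{d+6}},\,k^{\frac{3d}{10}}n^{\frac12}\big),\ \ k^{\frac d{d+6}}n^{\frac{d+3}{d+6}},\ \ n^{\frac{d+1}{d+2}}\Big\},$$

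and for $d\ge3$,

$$\Phi=\min\big\{k^{1/d}n^{1-1/d},\ n^{(d+1)/(d+2)}\big\}.$$

In dimensions one and two there are five ranges of $k$.

| Range | $d=1$: $k$ up to | Regret | $d=2$: $k$ up to | Regret |
|---|---|---|---|---|
| I | $n^{1/7}$ | $k^{1/2}n^{1/2}$ | $n^{1/8}$ | $k\,n^{1/2}$ |
| II | $n^{5/21}$ | $n^{4/7}$ | $n^{5/24}$ | $n^{5/8}$ |
| III | $n^{5/11}$ | $k^{3/10}n^{1/2}$ | $n^{5/14}$ | $k^{3/5}n^{1/2}$ |
| IV | $n^{2/3}$ | $k^{1/7}n^{4/7}$ | $n^{1/2}$ | $k^{1/4}n^{5/8}$ |
| V | $\infty$ | $n^{2/3}$ | $\infty$ | $n^{3/4}$ |

In every dimension, $n^{2/(d+2)+o(1)}$ cost functions are necessary and sufficient for the classical exponent. The upper bounds lose only logarithmic factors. In ranges I and II the lower bounds lose only constants.

The closest earlier result is that of Cesa-Bianchi, Cesari and Perchet [5], who obtain regret of order $\sqrt{kn}$ for posted pricing with $k$ unknown valuations. There each type is described by one number, and the optimal price is one of those numbers. Here each type is an arbitrary Lipschitz function. Shamir [13] observed that for linear costs from a known finite set, one exact observation can reveal the whole cost function. We also exploit exact feedback, but our set is unknown and nonparametric.

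Bounds that improve on $n^{(d+1)/(d+2)}$ through the shape of the average cost [3, 8, 10, 11] do not improve the worst-case exponent here, because finiteness places no restriction on that shape. With two evaluations of each cost function, regret $\max(\sqrt n,n^{1-1/d})$ is attainable up to logarithms; see Eldowa and Gaillard [6] and the work cited there. For fixed $k$ we obtain that rate from one evaluation.

We borrow two main techniques. Our second lower bound hides information by matching power sums, as in lower bounds for support-size estimation [12, 14]. Our adversarial algorithm uses the nested importance weighting of Martin et al. [9]. They assume that a hierarchical decomposition of the cost is revealed, whereas we construct one from a single observed number.

## 2 Terminology and Conventions

The strategy set is $[0,1]^d$, and $\|\cdot\|$ is the maximum norm. A *type* is a 1-Lipschitz function $[0,1]^d\to[0,1]$. In trial $t$ the algorithm plays $u_t$ and observes the real number $C_t(u_t)$. It knows $n$, $k$ and $d$. We assume $2\le k\le n$, since $k=n$ already gives the unrestricted rate.

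**Random.** The $C_t$ are independent samples from an unknown distribution on at most $k$ unknown types. Write $\mu=\mathbf E\,C_t$. The *gap* of $u$ is $\mu(u)-\min\mu$, and the regret is the expected sum of the gaps of $u_1,\dots,u_n$. Its minimax value is $R(n,k)$.

**Adversarial.** The $C_t$ form a fixed sequence containing at most $k$ distinct types. The regret is $\mathbf E\sum_tC_t(u_t)-\min_u\sum_tC_t(u)$.

Both models require each cost function to be Lipschitz, as do the adversarial model and the lower-bound example of [7]. Lower bounds for the random model carry over to the adversarial one by averaging.

Constants may depend on $d$, and $\tilde O$ also hides powers of $\log n$. "With high probability" means with probability $1-O(n^{-c})$, for as large a constant $c$ as we need.

For $\lambda\ge1$ and $0<\Delta\le\delta\le1$, define

$$\kappa(\lambda)=\min\{k^2,\ k\lambda,\ \max(\lambda,k^{6/5})\}=\max\{\min(k^2,\lambda),\ \min(k\lambda,k^{6/5})\},\tag{1}$$

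$$v(\delta,\Delta)=\min\{1,\ \delta^2\kappa(\delta/\Delta)\}.$$

Both expressions in (1) equal $k\lambda$, $k^{6/5}$, $\lambda$ and $k^2$ in turn, with breaks at $\lambda=k^{1/5},k^{6/5},k^2$. The algorithm achieves the first expression and the lower bounds give the second. One may think of $v$ as the effective noise variance when two strategies at distance $\delta$ are compared to accuracy $\Delta$. Note that $\kappa$ is nondecreasing and that $\kappa(c\lambda)\le c\kappa(\lambda)$ for $c\ge1$.

## 3 An algorithm for the random model

Near a point, all observations lie close to one of $k$ values. We use a map that is close to the identity but constant near each of these values. For a real vector $g$ with at most $k$ coordinates, and $\rho>0$, put

$$M_g(y)=\sup_{z\le y}\Big(z-\sum_i\varphi(z-g_i)\Big),\qquad \varphi(s)=\min\{\max(s+2\rho,0),\,4\rho\}.$$

This is a running maximum of the kind used in Skorokhod's reflection map.

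**Lemma 3.1.** *The map $M_g$ is 1-Lipschitz and is constant on each interval $[g_i-2\rho,g_i+2\rho]$. Moreover, $0\le y-M_g(y)\le4k\rho$ and $|M_g(y)-M_{g'}(y)|\le\|g-g'\|$.*

*Proof.* Let $F_g(z)$ be the expression under the supremum. Its slope is at most 1 everywhere and at most 0 on the given intervals, and $z-4k\rho\le F_g(z)\le z$. This proves all but the last claim. Let $e=\|g-g'\|$. Since $\varphi$ is nondecreasing, $F_{g'}(z-e)\ge F_g(z)-e$. Hence $M_{g'}(y)\ge M_{g'}(y-e)\ge M_g(y)-e$, and symmetrically. $\square$

To compare two nearly optimal strategies, we may follow the types along the segment between them. Points inside the segment can be much worse than its ends, so the next lemma charges more for playing them.

**Lemma 3.2.** *Let $\|a-b\|\le\delta$, $0<\varepsilon\le\delta\le1$ and $\lambda=\delta/\varepsilon$. Charge $1$ for a play at $a$ or $b$, and $\lambda$ for any other play on the segment between them. Then $\mu(b)-\mu(a)$ can be estimated to within $O(\varepsilon)$, with high probability, at expected charge $\tilde O(v(\delta,\varepsilon)/\varepsilon^2)$.*

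*Proof.* Averaging at $a$ and $b$ costs $\tilde O(\varepsilon^{-2})$. It remains to achieve $\tilde O(\lambda^2\kappa(\lambda))$.

Parameterize the segment linearly by $s\in[0,\delta]$, so that each type is a 1-Lipschitz function of $s$. Fix positive integers $W\le k$ and $N$, and let $\rho=\delta/W$.

*Scouting.* Play each point $j\rho$, $0\le j<W$, exactly $N$ times. Choose vectors $g^j\in\mathbb R^k$ such that $\|g^j-g^{j-1}\|\le\rho$ and every value seen at $j\rho$ is a coordinate of $g^j$. The true types show that such vectors exist. Put $M_j=M_{g^j}$.

For a large constant $c$, call a type *rare* if its probability is below $c\log n/N$. The rare types have total probability at most $p:=ck\log n/N$. With high probability every other type appears at every scouted point, and we assume this happens.

For a fresh random type $f$, telescoping gives $\mu(b)-\mu(a)=E_1+E_2+E_3$, where

$$\begin{aligned}
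E_1&=\mathbf E[f(\delta)-M_{W-1}(f(\delta))]-\mathbf E[f(0)-M_0(f(0))],\\
E_2&=\textstyle\sum_{j=1}^{W-1}\mathbf E[(M_j-M_{j-1})(f(j\rho))],\\
E_3&=\textstyle\sum_{j=0}^{W-1}\mathbf E[M_j(f((j+1)\rho))-M_j(f(j\rho))].
\end{aligned}$$

*The first two terms.* The variables in $E_1$ lie in $[0,4k\rho]$. By Hoeffding's inequality, $\tilde O((k\lambda/W)^2)$ plays at the ends estimate $E_1$ to within $\varepsilon$. For $E_2$, play $j\rho$ for a uniformly random $j\in\{1,\dots,W-1\}$, and apply $(W-1)(M_j-M_{j-1})$ to the result. This estimate is unbiased and bounded by $\delta$, so $\tilde O(\lambda^2)$ plays suffice.

*The third term.* Draw $s$ uniformly from $[0,\delta)$. Independently, draw $h$ uniformly from the numbers $(\varepsilon/W)(2\lambda)^{-i}$, $0\le i<\lceil k^2\lambda\rceil$. Note that $h\le\rho$. Let $j=\lfloor s/\rho\rfloor$ and $s'=\min\{s+h,(j+1)\rho\}$.

Play $s'$ and observe $Y'=f(s')$. If $M_j$ is constant on $[Y'-h,Y'+h]$, output $Z=0$. Otherwise play $s$ until a value $Y$ with $|Y-Y'|\le h$ appears, and output

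$$Z=(\delta/h)\big(M_j(Y')-M_j(Y)\big).$$

The wait ends at the latest when $f$ recurs. Its expected length is therefore at most $\sum_f\Pr(f)/\Pr(f)\le k$. Also $|Z|\le\delta$, and $Z=0$ unless $f$ is rare, so $\mathbf EZ^2\le p\delta^2$.

To bound the bias, let $Z^*=(\delta/h)\big(M_j(f(s'))-M_j(f(s))\big)$. For any 1-Lipschitz $F$,

$$\frac1h\int_0^\rho\big(F(\min\{s+h,\rho\})-F(s)\big)\,ds=F(\rho)-\frac1h\int_0^hF,$$

which is within $h$ of $F(\rho)-F(0)$. Since $Wh\le\varepsilon$, we get $|\mathbf EZ^*-E_3|\le\varepsilon$.

If no wait is needed, then $Z=Z^*=0$. Otherwise $Y$ is the value at $s$ of some type, and $|Y-f(s)|\le2h$. Call $h$ *bad* for $s$ if two types differ at $s$ by an amount in $(h/\lambda,2h]$. These intervals are disjoint for different choices of $h$, so $h$ is bad with probability at most $1/\lambda$. If $h$ is not bad, then $|Y-f(s)|\le h/\lambda$, and so $|Z-Z^*|\le\varepsilon$. In all cases $|Z-Z^*|\le2\delta$. Thus $|\mathbf EZ-E_3|\le4\varepsilon$.

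By Bernstein's inequality, $\tilde O(p\lambda^2+\lambda)$ repetitions estimate $E_3$ to within $O(\varepsilon)$. They take $\tilde O(kp\lambda^2+k\lambda)$ plays in expectation.

*Three choices of parameters.*

1. Take $W=1$ and $N=\lceil ck\lambda\log n\rceil$. Then $E_2=0$ and $|E_3|\le p\delta\le\varepsilon$, so only $E_1$ is needed. All plays are at the ends, and the charge is $\tilde O(\lambda^2k^2)$.
2. Take $W=1$, skip scouting, and let $M_0$ be the identity. Then $E_1=E_2=0$, and the analysis of $E_3$ applies with $p=1$. The charge is $\tilde O(\lambda^2\cdot k\lambda)$.
3. Take $W=\lceil k^{2/5}\rceil$ and $N=\lceil k\lambda/\sqrt W\rceil$. The term $E_1$ uses $\tilde O(\lambda^2k^{6/5})$ plays at the ends. Everything else uses $\tilde O(\lambda^2+k\lambda\sqrt W)$ plays. The charge is $\tilde O(\lambda^2(\lambda+k^{6/5}))$.

The best of the three gives (1). $\square$

The algorithm in Figure 1 combines these comparisons along a dyadic tree and eliminates poor cubes in phases. It stops whenever the $n$ trials run out.

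---

Set $\Delta_0=\Phi(n,k)/n$. Initially the dyadic cubes of side $1/2$ are active.

**For** $i=1,2,\dots$, **while** $\Delta=2^{-i}\ge\Delta_0$:

1. For each dyadic cube $Q$ containing an active cube, let $x_Q$ be the center of one such active cube.
2. For each such $Q$ with parent $Q'$, estimate $\mu(x_Q)-\mu(x_{Q'})$ to within $\Delta/i$. Use Lemma 3.2, with $\delta$ the side of $Q'$.
3. Give each active cube a score, the sum of the estimates on its path to the root.
4. Keep the active cubes whose score is within $3\Delta$ of the smallest. Their children become the active cubes.

Play any point of an active cube in all remaining trials.

Figure 1: Algorithm for the random model

---

**Theorem 3.3.** *$R(n,k)=\tilde O(\Phi(n,k))$.*

*Proof.* There are polynomially many estimates, so with high probability all are accurate. The other outcome contributes $O(1)$ to the regret.

Each score is then within $\Delta$ of the value of $\mu$ at the cube's center, up to a common constant. A cube containing a fixed minimizer is therefore always kept, and every point of a kept cube has gap at most $6\Delta$. Hence, during a phase, the ends of each segment have gap at most $12\Delta$, and its other points have gap at most $12\Delta+\delta$. The regret of a comparison is thus $O(\Delta)$ times its charge.

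There are $O(\delta^{-d})$ comparisons at scale $\delta$. A phase therefore has expected regret $\tilde O(V(\Delta)/\Delta)$, where

$$V(\Delta)=\max_{\Delta\le\delta\le1}\delta^{-d}v(\delta,\Delta).$$

Since $V$ is nonincreasing, the total regret is $\tilde O(n\Delta_0+V(\Delta_0)/\Delta_0)$.

Suppose $d\le2$. For $b\in\{0,1\}$, the inequality $\min(1,x)\le x^{d/(2+b)}$ gives

$$\delta^{-d}\min\{1,\ \delta^2k^a(\delta/\Delta)^b\}\le(k^a\Delta^{-b})^{d/(2+b)}.$$

Consequently

$$V(\Delta)\le\min\{k^d,\ \max(\Delta^{-d/3},k^{3d/5}),\ (k/\Delta)^{d/3},\ \Delta^{-d}\}.$$

For $d\ge3$, the bound $\kappa(\lambda)\le k\lambda$ gives $V(\Delta)\le\min\{k\Delta^{2-d},\Delta^{-d}\}$. In both cases, each entry in the definition of $\Phi$ is the value of $n\Delta$ at which the corresponding bound on $V$ equals $n\Delta^2$. So $V(\Delta_0)\le n\Delta_0^2$. $\square$

## 4 Lower bounds

We now show that the comparisons of Lemma 3.2 are essentially optimal. Two constructions are needed, one for each entry of the maximum in (1). They share the following geometry.

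Let $1/(4\delta)$ be an integer, and divide $[0,1]^d$ into $K=(4\delta)^{-d}\ge40$ cells of side $4\delta$. Let $\ell(x)\in[0,2\delta]$ be the distance from $x$ to the boundary of its cell. The part of a cell where $\ell\le\delta$ is its *wall*, and the rest is its *well*. On cell $c$, each type has the form

$$f(x)=\tfrac12+\tfrac14\big(y_f+\xi_{f,c}(\min\{\ell(x),\delta\})\big)-\max\{\ell(x)-\delta,0\}.$$

Here the *offset* $y_f$ lies in $[-1,1]$, and the *profile* $\xi_{f,c}$ is 1-Lipschitz with $\xi_{f,c}(0)=0$. Such an $f$ is 1-Lipschitz and takes values in $[0,1]$. Observing $f(x)$ is equivalent to observing $y_f+\xi_{f,c}(\min\{\ell(x),\delta\})$.

Every wall point has gap at least $\delta/2$. The best point of cell $c$ is its center, where $\mu$ equals a constant plus $D_c/4$, with $D_c=\mathbf E_f\,\xi_{f,c}(\delta)$.

Fix $0<\Delta\le\delta$, and put $\lambda=\delta/\Delta$ and $T=20n/K$. Call an algorithm *$c$-limited* if it always makes at most $T$ plays in cell $c$, of which at most $T/\lambda$ are on the wall.

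**Lemma 4.1.** *Suppose there are distributions $P_0$ and $P_c$, one for each cell $c$, over instances of this form with at most $k$ types, such that:*

1. *under $P_c$, with probability at least $9/10$, $D_c\le D_{c'}-\Delta$ for all $c'\ne c$;*
2. *the transcripts of any $c$-limited algorithm under $P_0$ and $P_c$ are within total variation distance $1/2$.*

*Then $R(n,k)\ge n\Delta/30$.*

*Proof.* Take an algorithm with regret at most $n\Delta/2$ under $P_0$. Its expected number of wall plays is at most $n/\lambda$. By averaging and Markov's inequality, there is a cell $c$ in which it exceeds one of the two limits with $P_0$-probability at most $1/10$. Apply condition 2 to the algorithm stopped just before it would exceed a limit. Under $P_c$, with probability at least $3/10$, it is never stopped and the event in condition 1 holds. It then makes at least $n-T\ge n/2$ plays outside $c$, each with gap at least $\Delta/4$. $\square$

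We verify condition 2 using the squared Hellinger distance $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. It is at most $\frac12\sum(P-Q)^2/P$ for discrete laws, and total variation is at most $\sqrt{2H^2}$. It also adds along adaptive plays: if the one-step values of $H^2$ sum to at most $e$ on every possible history, then the transcripts satisfy $H^2\le e$. This follows by backward induction from $(1-e_1)(1-e_2)\ge1-e_1-e_2$.

For a positive integer $G$, let $\pi$ be the distribution on $\mathbb Z$ with $\pi_i\propto\max(G-|i|,0)^2$. The sequence $\sqrt{\pi_i}$ is $O(G^{-3/2})$-Lipschitz, and $\pi_i=O(1/G)$. So for every integer $J$,

$$\sum_i(\sqrt{\pi_{i+J}}-\sqrt{\pi_i})^2=O(J^2/G^2),\qquad\sum_i(\pi_{i+J}-\pi_i)^2=O(J^2/G^3).\tag{2}$$

In the first construction, each type moves one step up or down a lattice as it crosses a wall. An observation in the well does not reveal which way it moved.

**Proposition 4.2.** *There is a constant $c_1>0$ such that, if $k\ge6$ and*

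$$T\le c_1\min\{\Delta^{-2},\ \lambda^2\min(k^2,\lambda)\},$$

*then $R(n,k)\ge n\Delta/30$.*

*Proof.* Let $G=\lfloor\min(k/6,1/\delta)\rfloor$ and $\theta=1/\lambda$. For each $|i|<G$, take three types with offset $i\delta$ and probabilities $\pi_i/2$, $(1-\theta)\pi_i/2$ and $\theta\pi_i/2$. Under $P_0$ their profiles in every cell are $-\ell$, $+\ell$ and $+\ell$ respectively. Under $P_c$ the third profile becomes $-\ell$ in cell $c$. Then $D_c=-\Delta$, and all other $D_{c'}$ are zero.

An observation on the wall of $c$ is determined by $i$ and the direction of the profile, so a play there has $H^2=O(\theta^2)$. In the well, the value $i\delta$ has probability $(\pi_{i-1}+\pi_{i+1})/2$ under $P_0$. Under $P_c$ this changes by $\theta(\pi_{i+1}-\pi_{i-1})/2$. By (2), a play in the well has

$$H^2\le\frac{\theta^2}4\sum_i\frac{(\pi_{i+1}-\pi_{i-1})^2}{\pi_{i+1}+\pi_{i-1}}\le\frac{\theta^2}2\sum_i(\sqrt{\pi_{i+1}}-\sqrt{\pi_{i-1}})^2=O(\theta^2/G^2).$$

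The total for a $c$-limited algorithm is $O(T/\lambda^3+T/(\lambda G)^2)=O(c_1)$. For small $c_1$, Lemma 4.1 applies. $\square$

The second construction must overcome a birthday effect. About $\sqrt k$ nearby plays will see some type twice and so reveal its slope. We arrange for such repetitions to show rising and falling slopes equally often.

**Proposition 4.3.** *Fix $\gamma\in(0,1)$, let $n$ be sufficiently large, and put $L=\log n$. If $k\ge L^{10}$, $\lambda\ge L^2$, $\delta\ge1/n$ and*

$$T\le n^{-\gamma}\min\{\Delta^{-2},\ \lambda^2\min(k\lambda,k^{6/5})\},$$

*then $R(n,k)\ge n\Delta/30$.*

*Proof.* Constants in this proof may depend on $\gamma$.

*Weights.* Let $r=\lceil2/\gamma\rceil$. For $1\le j\le r$, place $r!\binom rj/j$ copies of the number $j$ in a multiset $A$ if $j$ is odd, and in a multiset $B$ if $j$ is even. Rescale all these numbers so that their total is 1. The sum $\sum_{j=1}^r(-1)^{j+1}\binom rjj^{q-1}$ is 1 for $q=1$ and 0 for $2\le q\le r$. Therefore

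$$\beta:=\sum_Aa-\sum_Bb>0,\qquad\sum_Aa^q=\sum_Bb^q\quad(2\le q\le r).\tag{3}$$

We regard the copies as distinct labels.

*Parameters.* Put

$$G=\Big\lfloor\frac k{5+2|A|+2|B|}\Big\rfloor,\quad W=\lfloor\min(\lambda^2,k^{2/5})\rfloor,\quad\rho=\frac\delta{3W},\quad p=\frac{\sqrt W}{2\lambda},\quad\theta=\frac L{\sqrt W}.$$

Then $W\ge\lfloor L^4\rfloor$, $1/\lambda\le p\le1/2$ and $\theta\le1/2$. Let $m$ be the least positive integer with $\sigma:=G\rho/m\le1/2$, and let $h=\rho/m$. Thus $\sigma=\Theta(\min\{1,k\delta/W\})$. Since $k\sqrt W\le k^2/W^2$, the hypothesis gives

$$T\Delta^2/\sigma^2=O(n^{-\gamma}),\qquad T=O(n^{-\gamma}\lambda^2k\sqrt W).\tag{4}$$

*Types.* There are $4G+1$ *stationary* types, with offsets $ih$ for $|i|\le2G$ and zero profiles. They share probability $1-p$ equally. For each $|i|<G$ and each label $a\in A\sqcup B$, there is a *moving* type $(i,a)$, with offset $ih$ and probability $p\pi_ia$. This makes at most $k$ types, with offsets in $[-1,1]$.

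The profiles are drawn independently in each cell. Draw independent signs $s_1,\dots,s_W$, with partial sums $S_w$. Also draw independent *jitters* $U_{w,i',a}$, uniform on $[-\frac12,\frac12]$, for all $w\le W$, $i'\in\mathbb Z$ and labels $a$. Divide $[0,\delta]$ into $W$ *windows* of length $3\rho$. At position $\tau\in[0,3\rho]$ of window $w$, the offset plus profile of $(i,a)$ is

$$i'h\pm s_w\psi(\tau)+hU_{w,i',a}\,\chi(\tau),\qquad i'=i\pm mS_{w-1}.\tag{5}$$

The sign is $+$ for $a\in A$ and $-$ for $a\in B$, and

$$\psi(\tau)=\min\{\max(\tau-\rho,0),\rho\},\qquad\chi(\tau)=\min\{\tau,\rho,3\rho-\tau\}/\rho.$$

We call $i'$ the type's *slot* in this window. The type acquires its jitter in the first third of the window, moves by $\rho=mh$ in the second, and loses its jitter in the last. Its profile is therefore continuous and 1-Lipschitz. In the well its value is $(i\pm mS_W)h$, so the cell has $D=p\beta\rho S_W$.

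Under $P_0$ all signs are uniform. Under $P_c$ the signs of cell $c$ have mean $-\theta$. By Hoeffding's maximal inequality, with probability $1-o(1)$ every partial sum in every cell is within $L\sqrt W/3$ of its mean. Under $P_c$ this event gives

$$D_{c'}-D_c\ge p\beta\rho L\sqrt W/3=\beta L\Delta/18\ge\Delta,$$

which is condition 1 of Lemma 4.1.

For condition 2, the other cells can be absorbed into the algorithm's own randomness. We treat cell $c$ in three steps.

*Step 1: decoupling the windows.* Define an *ideal* experiment in which the slot in (5) is drawn from $\pi$ itself, with no shift by $\pm mS_{w-1}$. Omit the shift in the well also.

Condition on the signs and jitters, with $\max_w|S_w|\le2L\sqrt W$. Every omitted shift is at most $\zeta G$, where $\zeta=L\delta/(\sigma\sqrt W)=o(1)$. By (2), a wall play has $H^2=O(p\zeta^2)$ between the real and ideal experiments. In the well, the stationary types give every possible value probability $\Omega(1/G)$. The second part of (2) then gives $H^2=O(p^2\zeta^2)$. Since $1/\lambda\le p$, the total is

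$$O(Tp^2\zeta^2)=O(L^2T\Delta^2/\sigma^2)=o(1).$$

We may therefore use the ideal experiment under both $P_0$ and $P_c$. In it the well is uninformative, and a play in window $w$ depends only on that window's sign and jitters.

*Step 2: one window hides its sign.* Let $N=L^3T/(\lambda W)$. We claim that, for an algorithm making at most $N$ plays in window $w$, the transcripts under $s_w=1$ and $s_w=-1$ have total variation distance at most $\eta=o(L^{-2})$.

Generate the type draws for these plays in advance. By (4), $pN/G=O(L^3n^{-\gamma})$. So the probability that some slot is drawn more than $r$ times is

$$O\big(G\,(pN/G)^{r+1}\big)=o(L^{-2}).$$

Modify the experiment by replacing $A$ with a copy $B'$ of $B$ and one extra label of weight $\beta$. All of these use the sign $+$ in (5). The extra label receives a fresh jitter every time it is drawn.

Condition on the slots and on the signs $\pm$ of all the draws, with no slot drawn more than $r$ times. Within a slot, partition the $+$ draws into classes that share a jitter. The probability that this partition is at least as coarse as a given one is a product of normalized power sums of orders $2,\dots,r$, one for each nonsingleton block. By (3), the modification preserves these probabilities. By Möbius inversion it preserves the law of the partition. Distinct classes have independent uniform jitters, so it also preserves the conditional law of the transcript. The modification thus costs $o(L^{-2})$ in total variation.

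In the modified experiment, reverse $s_w$ and exchange the jitters of $B$ and $B'$. The exchange preserves the law of the jitters. Given the jitters, the law of an observation changes only through the extra label, whose value $h(i'+U\chi(\tau))+s_w\psi(\tau)$ is translated by $2\psi(\tau)\le2mh$.

In the outer thirds of the window, this translation is an integer shift of $i'$. In the middle third, $h(i'+U)$ has density $\pi_i/h$ on the interval of length $h$ around $ih$. The translation changes the square root of this density by $O(m/\sqrt{G^3h})$, on a set of length $O(Gh)$. In either case one play has $H^2=O(pm^2/G^2)=O(p\rho^2/\sigma^2)$. By (4),

$$Np\rho^2/\sigma^2\le L^3T\Delta^2/\sigma^2=O(L^3n^{-\gamma}),$$

which proves the claim.

*Step 3: few signs are learned.* Each play depends on the variables of at most one window. By induction on the plays, the windows remain independent given the transcript. Let $e_w$ be the posterior mean of $s_w$ under $P_0$. The likelihood ratio of the transcript under $P_c$ to that under $P_0$ is

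$$\mathbf E_0\Big[\prod_w(1-\theta s_w)\ \Big|\ \text{transcript}\Big]=\prod_w(1-\theta e_w).$$

We have $\mathbf E_0e_w=0$, and $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. Hence the Kullback–Leibler divergence of the $P_0$-transcript from the $P_c$-transcript is at most $\theta^2\sum_w\mathbf E_0e_w^2$.

Call a window *busy* if it receives more than $N$ plays. At most $T/(\lambda N)=W/L^3$ windows are busy. The guess $\operatorname{sign}(e_w)\mathbf 1[w\text{ is not busy}]$ can be computed with at most $N$ plays in window $w$. Its correlation with $s_w$ is at most $\eta$ by Step 2, that is,

$$\mathbf E_0\big[|e_w|\,\mathbf 1[w\text{ is not busy}]\big]\le\eta.$$

The divergence is therefore at most $\theta^2W(L^{-3}+\eta)=L^{-1}+L^2\eta=o(1)$. Pinsker's inequality gives condition 2. $\square$

**Theorem 4.4.** *For every $\gamma\in(0,1)$, $R(n,k)=\Omega(n^{-\gamma}\Phi(n,k))$, uniformly in $k\ge2$. For $d\le2$, in ranges I and II, $R(n,k)=\Omega(\Phi(n,k))$. The same bounds hold in the adversarial model.*

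*Proof.* By monotonicity in $k$, we may assume $k\le n^{2/(d+2)}$. Let $\Delta_0=\Phi/n$. We first choose $\delta_0\in[\Delta_0,1]$ with

$$n\Delta_0^2=\delta_0^{-d}\,v(\delta_0,\Delta_0).\tag{6}$$

For $d\ge3$, take $\delta_0=\Delta_0=(k/n)^{1/d}$, so that $v=k\delta_0^2$. For $d\le2$, use the following values, for each of which $v=1$.

| Range | $\delta_0$ | $\lambda_0=\delta_0/\Delta_0$ | $\kappa(\lambda_0)$ |
|---|---|---|---|
| I | $k^{-1}$ | $n^{1/2}k^{-(d+2)/2}$ | $k^2$ |
| II | $n^{-1/(d+6)}$ | $n^{2/(d+6)}$ | $\lambda_0$ |
| III | $k^{-3/5}$ | $n^{1/2}k^{-(3d+6)/10}$ | $k^{6/5}$ |
| IV | $(k^2n)^{-1/(d+6)}$ | $(n^2k^{-d-2})^{1/(d+6)}$ | $k\lambda_0$ |

Define $\delta$ by $1/(4\delta)=\lceil40/\delta_0\rceil$, and put $\Delta=n^{-\gamma}\Delta_0$. For large $n$ we have $\lambda\ge\max(\delta_0/\Delta_0,\log^2n)$. Then (6) gives

$$T=O\big(n^{-2\gamma}\min\{\Delta^{-2},\lambda^2\kappa(\lambda)\}\big).$$

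If $k\ge\log^{10}n$, the second form of (1) shows that Proposition 4.2 or 4.3 applies. In ranges I and II, for any $k\ge6$, Proposition 4.2 already applies when $\Delta$ is a small constant multiple of $\Delta_0$.

The remaining small values of $k$ are covered by two standard bounds. The types $x_1$ and $1-x_1$, with probabilities $\frac12\pm\Theta(n^{-1/2})$, force regret $\Omega(\sqrt n)$. A single type, constant except for a cone in one of $\Theta(n)$ cells chosen at random, forces regret $\Omega(n^{1-1/d})$. $\square$

## 5 An algorithm for the adversarial model

Against an adversary we cannot wait for a type to recur. Instead we use Lemma 3.1 to split each observation into parts, one for each dyadic cube containing the point played. Once a cube and its parent have met the current type, that cube's part does not depend on where in the cube we played.

Fix $J\ge1$, and let $\delta_j=2^{-j}$ and $j_0=\min\{J,\lfloor\log_2k\rfloor\}$. Let $X$ be the set of centers of the dyadic cubes of side $\delta_J$. For $x\in X$, let $Q_j(x)$ be the dyadic cube of side $\delta_j$ containing $x$.

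Each cube $Q$ of level $j$, with $j_0\le j<J$, keeps a list of numbers, initially empty. A value *surprises* $Q$ if it is farther than $\delta_j$ from every entry. Let $M_Q$ be the map of Lemma 3.1 for the current list, with $\rho=\delta_j$. At level $J$ the map is the identity and there are no surprises. At level $j_0-1$ we interpret the map as zero. For $j_0\le j\le J$ and $y\in[0,1]$, put

$$z_j(x,y)=M_{Q_j(x)}(y)-M_{Q_{j-1}(x)}(y)-2\delta_j\mathbf 1[y\text{ surprises }Q_j(x)]+6k\delta_j.$$

By Lemma 3.1 and $k\delta_{j_0}\ge1$, we have $0\le z_j\le14k\delta_j$.

In trial $t$ the algorithm draws $u_t$ from the distribution $p_t(x)\propto\exp(-\eta\sum_{s<t}\hat C_s(x))$ on $X$. It observes $y_t=C_t(u_t)$ and sets

$$\hat C_t(x)=\sum_{j=j_0}^J\frac{\mathbf 1[u_t\in Q_j(x)]}{p_t(Q_j(x))}\,z_j(u_t,y_t).$$

It then appends $y_t$ to the list of each cube $Q_j(u_t)$ that $y_t$ surprised. A type varies by at most $\delta_j$ on a cube of level $j$, so it can surprise that cube only once. No list ever has more than $k$ entries.

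**Theorem 5.1.** *For suitable $J$ and $\eta$, the regret of this algorithm in the adversarial model is*

$$O(\sqrt{kn\log n})\ \text{ if }d=1,\qquad O(k\sqrt n\log^{3/2}n)\ \text{ if }d=2,\qquad O(k^{2/d}n^{1-1/d}\sqrt{\log n})\ \text{ if }d\ge3.$$

*Proof.* Let $b=\sum_j6k\delta_j$. The maps telescope, so

$$\langle p_t,\hat C_t\rangle=C_t(u_t)+b-\sum_j2\delta_j\mathbf 1[y_t\text{ surprises }Q_j(u_t)].\tag{7}$$

Over all trials, the subtracted terms total at most $2k\sum_j\delta_j^{1-d}$.

Next we show that, given the past, every $x\in X$ satisfies

$$\mathbf E\,\hat C_t(x)\le C_t(x)+b.\tag{8}$$

The left side is the sum over $j$ of the average of $z_j(u,C_t(u))$ over $u\sim p_t(\cdot\mid Q_j(x))$. Call a cube $Q$ *fresh* if $C_t(u)$ surprises it for every $u\in Q$. If a cube $Q$ of level $j<J$ is not fresh, then all of $C_t(Q)$ lies within $2\delta_j$ of one entry of its list. In that case $M_Q\circ C_t$ is constant on $Q$, and averaging causes no error. There is also no error at level $J$, where a cube contains one point of $X$.

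A fresh cube $Q_j(x)$ enters the terms $j$ and $j+1$. Since $M_Q$ is 1-Lipschitz, averaging causes errors of at most $\delta_j$ and $\delta_{j+1}$ in them. But for a fresh cube the deduction $2\delta_j$ applies to every $u$ in the average, and it covers both errors. This proves (8).

For $x$ and $u_t$ drawn independently from $p_t$, the $j$th term of $\hat C_t(x)$ has mean square at most $(14k\delta_j)^2\delta_j^{-d}$. By Minkowski's inequality,

$$\mathbf E\langle p_t,\hat C_t^2\rangle\le\Gamma^2,\qquad\Gamma=14k\sum_j\delta_j^{1-d/2}.$$

The standard inequality for exponential weights with nonnegative costs states that, for every $x\in X$,

$$\sum_t\big(\langle p_t,\hat C_t\rangle-\hat C_t(x)\big)\le\frac{\log|X|}\eta+\frac\eta2\sum_t\langle p_t,\hat C_t^2\rangle.$$

Combine this with (7) and (8), optimize $\eta$, and add the discretization error. The regret is at most

$$\Gamma\sqrt{2n\log|X|}+2k\sum_j\delta_j^{1-d}+n\delta_J.$$

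We may assume that the claimed bound is below $n$. For $d=1$, take $J=\lceil\log_2n\rceil$, which gives $\Gamma=O(\sqrt k)$. For $d=2$, take $\delta_J=\Theta(n^{-1/2})$, which gives $\Gamma=O(k\log n)$. For $d\ge3$, take $\delta_J=\Theta((k^2/n)^{1/d})$, which gives $\Gamma=O(\sqrt n\,\delta_J)$. Substituting proves the three bounds. $\square$

By Theorem 4.4, this algorithm is optimal on the interval to within a factor $O(\sqrt{\log n})$ whenever $n\ge k^7$, in both models. In the plane it is optimal up to logarithms whenever $n\ge k^8$.

We have not determined the adversarial rate in ranges II–IV, or its dependence on $k$ for $d\ge3$. Also, the estimator for $E_3$ in Lemma 3.2 uses exponentially small displacements. We do not know whether the full rate $\Phi$ can be attained when observations are rounded to $O(\log n)$ bits.
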